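# Kernel Conditional Density Estimation in Polynomial Time: A Near-$1/\log n$ Rate in Gaussian MMD on the Ball, Optimal under a Spin Glass Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mean embeddings can be learned efficiently at a polynomial rate in any dimension. We ask how much of this accuracy survives when the estimate must be a distribution that can be sampled. Outputs lie in a Euclidean unit ball, the loss is the Gaussian maximum mean discrepancy (MMD), and the true embedding is a Hilbert–Schmidt operator of norm at most $R$. We compute in polynomial time a Gaussian mixture with error $O(\sqrt R\,n^{-1/4}+\log\log n/\log n)$, uniformly in the dimensions. If $R$ and the dimensions may grow like $n^\eta$ for a fixed $\eta\in(0,1/2)$, unlimited computation still gives a polynomial rate. On this class, no polynomial-time sampler attains a polynomial rate if one-way functions exist. None attains $(\log n)^{-\kappa}$ with $\kappa>1$ if nearly maximizing a Gaussian cubic form on the sphere in $m$ variables requires circuits of size $2^{m^{1-o(1)}}$. Under the latter hypothesis, the optimal polynomial-time rate is therefore $(\log n)^{-1+o(1)}$.

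## 1 Introduction

A model of a conditional distribution should be accurate in high dimensions, and it should be possible to draw samples from it. The conditional mean embedding (CME; Song et al., 2009) meets the first demand, because estimating it is a regression problem with dimension-free rates. It does not meet the second, because the estimate is a signed combination of training outputs.

The conditional density operator of Schuster et al. (2020) was designed to close this gap. It converts the embedding into a combination of kernels placed at reference points, to be evaluated and sampled as a mixture. Its authors bound the stochastic error of density reconstruction independently of the dimension, and note that the remaining error may decay slowly. This leaves a basic question. Can any efficient method produce conditional *distributions* with the dimension-free accuracy of conditional *embeddings*?

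We study this question for the Gaussian kernel with outputs in the unit ball, so that the bandwidth is comparable to the diameter of the domain. The loss is the one in which the embedding itself is learned. Without conditioning there is no difficulty, since the empirical measure has error $n^{-1/2}$. With conditioning, we obtain the following results for problems whose CME has Hilbert–Schmidt norm at most $R$.

*(i)* Any finite estimate of the embedding of a distribution on the ball can be converted into a density, with at most twice its error plus $O(\varepsilon)$. The time is polynomial in the input size times $(1/\varepsilon)^{O(1/\varepsilon)}$.

*(ii)* This gives a polynomial-time conditional density estimator with error $O(\sqrt R\,n^{-1/4}+\log\log n/\log n)$.

*(iii)* Let $R$ and the dimensions grow like an arbitrarily small power of $n$. Then every nonnegative reweighting of polynomially many components, chosen before the query input is seen, has worst-case error at least $1/4$.

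*(iv)* On the same class, one-way functions rule out polynomial rates for every polynomial-time sampler. A hypothesis on the spherical 3-spin glass implies that the power of $\log n$ in *(ii)* is optimal.

The bounds in *(iv)* cover all learning algorithms that receive i.i.d. data, whether or not they use kernels.

Section 2 fixes the setting. Section 3 treats density reconstruction and Section 4 the conditional problem. We discuss earlier work in Section 5 and conclude in Section 6. Longer proofs are in the supplementary material.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The unit ball of $\mathbb R^d$ is $\mathbb B^d$. Constants $c,C>0$ never depend on the sample size or the dimensions.

**Gaussian RKHS.** Let $\ell(y,y')=e^{-|y-y'|^2/2}$ on $\mathbb R^d$, with reproducing kernel Hilbert space (RKHS) $F$ and feature map $\psi$. The functions
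$$e_\alpha(y)=e^{-|y|^2/2}y^\alpha/\sqrt{\alpha!}$$
form an orthonormal basis of $F$. Let $F_t$ be the span of those of degree at most $t$, and let $\psi_t(y)$ be the projection of $\psi(y)$ onto $F_t$. Then $\dim F_t=\binom{d+t}{t}$ and
$$\|\psi(y)-\psi(y')\|_F\le|y-y'|,\qquad \|\psi(y)-\psi_t(y)\|_F\le |y|^t/\sqrt{t!}\quad(|y|\le1).\tag{1}$$
The first inequality holds on all of $\mathbb R^d$. A distribution $P$ has embedding $\mu_P=\int\psi\,dP$, and $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|_F$. On inputs we use the same kernel, with RKHS $H$ and feature map $\phi$.

**Conditional mean embedding.** We observe $n$ independent copies of $(X,Y)\in\mathbb B^p\times\mathbb B^d$.

**Assumption 1 (Regular embedding).** There is an operator $U:H\to F$ with $\|U\|_{\mathrm{HS}}\le R$ and $\mathbb E[\psi(Y)\mid X]=U\phi(X)$ almost surely.

For $\eta\in(0,1/2)$, let $\mathcal P_n(\eta)$ be the class of joint laws that have conditional Lebesgue densities and satisfy Assumption 1 with $p,d,R\le n^\eta$.

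**Conditional samplers.** A *sampler* is a randomized algorithm that receives the training data and an input $x$ and returns a point of $\mathbb R^d$. Let $\widehat Q_x$ be the law of this point given the data. Its risk is
$$\mathcal R(\widehat Q,P)=\mathbb E\,\mathrm{MMD}(\widehat Q_X,P_{Y\mid X}),$$
where $X$ is a fresh input. We write $\mathcal R_{n,\eta}(\widehat Q)$ for the supremum over $\mathcal P_n(\eta)$. Polynomial time means time $(npd)^{O(1)}$. Real inputs can be read to any required precision. We describe algorithms in exact arithmetic and suppress routine rounding.

**Computational assumptions.** The next two assumptions are used only in Theorem 4.2.

**Assumption 2 (One-way functions).** There is a one-way function secure against circuits of polynomial size.

Let $G\in(\mathbb R^m)^{\otimes3}$ have independent standard Gaussian entries. Then $m^{-1/2}\max_{|y|=1}\langle G,y^{\otimes3}\rangle$ converges in probability to $E_0\approx1.657$ (Auffinger et al., 2013; Subag, 2017). Their formula for this constant can be written as
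$$E_0^2=\min_{0\le s<1}\frac{4}{1+3s}\log\frac{2(1+s)}{1-s}.\tag{2}$$

**Assumption 3 (Spin glass hypothesis).** There is $\beta_0\in(0,E_0)$ such that, for every $\gamma<1$, randomized circuits of size $2^{m^\gamma}$ find a unit vector with $\langle G,y^{\otimes3}\rangle\ge\beta_0\sqrt m$ only with probability $o(1)$.

This is an unproved average-case hypothesis. Polynomial-time algorithms approach the value $\sqrt{8/3}\approx1.633$ (Subag, 2021), and algorithms with Lipschitz dependence on $G$ cannot exceed it (Huang and Sellke, 2023). We do not assume hardness $2^{\Omega(m)}$, since $2^{o(m)}$ algorithms for 3-SAT have recently been announced (Mazor and Pass, 2026).

## 3 Reconstructing densities from kernel embeddings

We reconstruct a distribution by kernel herding (Chen et al., 2010). Each herding step requires the global maximum of an RKHS function, and this is where the computational difficulty lies.

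**Proposition 3.1 (Herding step).** *Let $f=\sum_{i\le N}b_i\psi(y_i)$ with $b_i\in\mathbb R$ and $y_i\in\mathbb B^d$, and let $0<\varepsilon\le1/2$. In time $(Nd)^{O(1)}(1/\varepsilon)^{O(1/\varepsilon)}$ one can find $z\in\mathbb B^d$ with*
$$f(z)\ge\max_{\mathbb B^d}f-C\varepsilon\|f\|_F.$$

**Theorem 3.2 (Density reconstruction).** *Let $\hat\mu$ be an expansion of the same form. Within the same time bound one can compute $T=\lceil\varepsilon^{-2}\rceil$ points $z_i\in\mathbb B^d$ such that $Q=T^{-1}\sum_i\mathcal N(z_i,\varepsilon^2I/d)$ satisfies*
$$\mathrm{MMD}(Q,P)\le2\|\hat\mu-\mu_P\|_F+C\varepsilon$$
*for every distribution $P$ on $\mathbb B^d$.*

*Proof.* Project $\hat\mu$ onto the unit ball of $F$. This does not increase its distance to $\mu_P$. Put $f_j=j\hat\mu-\sum_{i\le j}\psi(z_i)$, and obtain $z_{j+1}$ by applying Proposition 3.1 to $f_j$. With $\rho=\|\hat\mu-\mu_P\|_F+C\varepsilon$,
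$$f_j(z_{j+1})\ge\langle f_j,\mu_P\rangle-C\varepsilon\|f_j\|_F\ge\langle f_j,\hat\mu\rangle-\rho\|f_j\|_F.$$
Hence $\|f_{j+1}\|_F^2\le(\|f_j\|_F+\rho)^2+4$, and induction gives $\|f_j\|_F\le\rho j+2\sqrt j$. The empirical embedding of the $z_i$ is thus within $\rho+2\varepsilon$ of $\hat\mu$. By (1), Gaussian smoothing moves it by at most $\varepsilon$. ∎

### 3.1 Second-order reweighting

We prove Proposition 3.1 by rounding a sum-of-squares relaxation. Let $\mathcal C_L$ be the cone of polynomials $\sigma_0+\sigma_1(1-|z|^2)$ on $\mathbb R^D$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $L$. A *pseudo-expectation* of degree $L$ is a linear functional $\tilde{\mathbb E}$ that is nonnegative on $\mathcal C_L$ and satisfies $\tilde{\mathbb E}1=1$.

**Lemma 3.3 (Reweighting).** *Let $M\ge10^4$ be even, let $\delta=10^4/M$, and let $\tilde{\mathbb E}$ have degree at least $2M$. In time $(D+M)^{O(M)}$ one can find a point $a$ with $|a|\le3$, and a quadratic polynomial $w$ with $60\le w\le120$ on $\mathbb B^D$, with the following property. Under $\bar{\mathbb E}h=\tilde{\mathbb E}[w^{M-2}h]/\tilde{\mathbb E}[w^{M-2}]$, the vector $u=z-a$ satisfies*
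$$\bar{\mathbb E}\,uu^\top\preceq\delta I,\qquad \overline{\mathrm{Var}}(u^\top\Delta u)\le\delta^2|\Delta|^2\quad\text{for all symmetric }\Delta.\tag{3}$$

The first inequality alone permits rounding to the mean with error $O(\sqrt\delta)$. The second makes every moment tensor of $u$ of order at least three as small as $O(\delta)$. It then suffices to match two moments by a true distribution, and level $M=O(1/\varepsilon)$ is enough. The proofs are in Sections A.1 and A.2.

## 4 Conditional densities in polynomial time

We now apply the reconstruction to an estimated CME.

**Theorem 4.1 (Upper bound).** *Let Assumption 1 hold with a known $R\in[1,\sqrt n]$, and let $0<\varepsilon\le1/2$. In time $(npd)^{O(1)}(1/\varepsilon)^{O(1/\varepsilon)}$ one can compute, for any input $x$, a Gaussian mixture $\widehat Q_x$ such that*
$$\mathcal R(\widehat Q,P)\le3\sqrt R\,n^{-1/4}+C\varepsilon.$$
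*For $\varepsilon=\log\log n/\log n$ the running time is polynomial.*

*Proof.* We use the standard analysis of averaged stochastic gradient descent. Put $\gamma=R/\sqrt n$, $U_0=0$ and
$$U_i=U_{i-1}+\gamma\big(\psi(Y_i)-U_{i-1}\phi(X_i)\big)\otimes\phi(X_i).$$
Let $v_i=\mathbb E\|(U_i-U)\phi(X)\|_F^2$. The conditional variance of $\psi(Y)$ is at most one, so
$$\mathbb E\|U_i-U\|_{\mathrm{HS}}^2\le\mathbb E\|U_{i-1}-U\|_{\mathrm{HS}}^2-2\gamma v_{i-1}+\gamma^2(v_{i-1}+1).$$
Summing and using $\gamma\le1$ gives $n^{-1}\sum_{i<n}v_i\le2R/\sqrt n$. By convexity, $\hat\mu(x)=n^{-1}\sum_{i<n}U_i\phi(x)$ has mean squared error at most $2R/\sqrt n$. It is a linear combination of the $\psi(Y_i)$ whose coefficients can be computed from kernel evaluations. Apply Theorem 3.2 to $\hat\mu(x)$. ∎

The mixture can be evaluated and sampled directly. Taking $\varepsilon=n^{-1/4}$ shows that unlimited computation achieves risk $O(n^{-(1-2\eta)/4})$ on $\mathcal P_n(\eta)$.

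### 4.1 Optimality of the rate

**Theorem 4.2 (Lower bounds).** *Fix $\eta\in(0,1/2)$ and a polynomial-time sampler $\widehat Q$.*

*(a) Under Assumption 2, for every $\xi>0$ we have $\mathcal R_{n,\eta}(\widehat Q)\ge n^{-\xi}$ for all large $n$.*

*(b) Under Assumption 3, for every $\kappa>1$ we have $\mathcal R_{n,\eta}(\widehat Q)\ge(\log n)^{-\kappa}$ for all large $n$.*

**Corollary 4.3 (Polynomial-time rate).** *Under Assumption 3, the optimal rate of polynomial-time samplers on $\mathcal P_n(\eta)$ is $(\log n)^{-1+o(1)}$, for every $\eta\in(0,1/2)$.*

Our estimator chooses new mixture components for each input. The next result shows that this is necessary, with no computational assumption. It applies in particular to a conditional density operator on polynomially many reference points whose weights have been clipped and normalized.

**Proposition 4.4 (Fixed components).** *Fix $K$ and $\eta\in(0,1/2)$. Suppose that $\widehat Q_x$ is always a convex combination of at most $n^K$ distributions, which may depend on the training data but not on $x$. The weights are arbitrary. Then $\mathcal R_{n,\eta}(\widehat Q)\ge1/4$ for all large $n$.*

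### 4.2 From learning to posterior sampling

All three lower bounds use one reduction. It says that a learner can approximately sample any posterior whose embedding is computable to high accuracy.

**Lemma 4.5 (Reduction).** *Fix $\eta\in(0,1/2)$ and let $n$ be large. Let $(\Theta,Y)$ be a random pair with $Y\in\mathbb B^d$. Suppose that $t\ge1$, that $\dim F_t\le n^{\eta/2}$, and that a predictor $\pi$ with values in the unit ball of $F_t$ satisfies*
$$\mathbb E\big\|\pi(\Theta)-\mathbb E[\psi(Y)\mid\Theta]\big\|_F\le n^{-6}.\tag{4}$$
*Given $\Theta$, one can produce a point $\widehat Y$ from $n$ independent copies of $(\Theta,Y)$, $n+1$ evaluations of $\pi$, one call to a sampler $\widehat Q$, and polynomial additional time, such that*
$$\big|\mathbb Ef_\Theta(\widehat Y)-\mathbb Ef_\Theta(Y)\big|\le L\big(\mathcal R_{n,\eta}(\widehat Q)+7/n\big)$$
*for every measurable family with $\|f_\Theta\|_F\le L$. The training data passed to the sampler are independent of $\Theta$.*

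We therefore need search problems whose solutions are hard to find but have predictable moments. For Theorem 4.2(a), the solutions are secret-shared computations of a one-way function. For Theorem 4.2(b), they are planted near-critical points of a cubic form. We show that this planting has a likelihood ratio with bounded second moment at every energy below $E_0$, and that the posterior embedding can be computed from a short Hermite expansion. A test function of norm $O(m)$ detects high energy, which produces the exponent one.

## 5 Related work

Learning rates for the CME were obtained by Grünewälder et al. (2012) and Li et al. (2022). They concern the embedding, which need not represent a probability measure. Schuster et al. (2020) pass to densities by Tikhonov regularization, and Germain (2026) studies a related regularized estimator. Our lower bounds do not conflict with the error bound of Schuster et al., which controls the distance to a regularized solution. Conditional generators are trained or analyzed with averaged MMD losses by Chatterjee et al. (2025) and Martino et al. (2026). Our concern is the best accuracy available to any efficient method.

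Recovering a distribution from its embedding is the pre-image problem of Song et al. (2008). The proof of Theorem 3.2 follows the conditional gradient view of herding (Bach et al., 2012). The spectral truncation in Proposition 3.1 goes back to de la Vega et al. (2005). For additive error $\varepsilon$ relative to a Frobenius norm, their method and that of Shi and Wu (2011) take time exponential in about $\varepsilon^{-2}$. Jeronimo et al. (2026b) use level $O(\varepsilon^{-2})$ of a symmetric extension hierarchy. Bounds of this order lead to a rate near $(\log n)^{-1/2}$.

Reweighting a pseudo-expectation is due to Barak et al. (2014, 2017). Deriving a covariance bound from local optimality of a high pseudo-moment is the argmax principle of Jeronimo et al. (2026a). Lemma 3.3 applies this principle to both the center and the shape of a quadratic weight, with explicit improving moves.

Cryptographic hardness of distribution learning goes back to Kearns et al. (1994). Risteski and Vuong (2026) prove hardness of learning to sample Ising models. The closest precedent for Theorem 4.2(a) is Ullman and Vadhan (2011), who show that privately releasing low-order marginals can be easy while producing matching synthetic data is hard. Our encoding uses ideas of Kilian (1988) and Ishai et al. (2003).

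Quiet planting was developed by Achlioptas and Coja-Oghlan (2008) and Krzakala and Zdeborová (2009). Lemma A.2 is a smoothed counterpart of the second moment calculation for critical points in Subag (2017). Truncated likelihood ratios are surveyed by Kunisky et al. (2019), and Bencs et al. (2025) approximate spin glass partition functions in the second moment regime.

## 6 Conclusion

For bounded outputs and a regular CME, conditional densities can be estimated in polynomial time with a dimension-free MMD guarantee. On $\mathcal P_n(\eta)$ the rate is nearly $1/\log n$. Assumption 2 excludes polynomial rates, and Assumption 3 excludes any better power of $\log n$.

The algorithm has large constants and is not meant for practical use. It does not keep its samples in the support of the true distribution. The lower bounds require $R$ to grow with $n$, although an arbitrarily small power suffices. We leave open the optimal rate for fixed $R$ and for less smooth output kernels.

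## A Supplementary material

### A.1 Proof of Lemma 3.3

We have $\mathcal C_L\mathcal C_{L'}\subseteq\mathcal C_{L+L'}$. By the S-lemma, every quadratic that is nonnegative on the ball belongs to $\mathcal C_2$. Inequalities between such quadratics can therefore be multiplied by one another, and by squares, under $\tilde{\mathbb E}$. We use this throughout.

For a vector $a$ and a symmetric matrix $B$, put $u=z-a$ and
$$w(z)=120-u^\top(2I-B)u-\delta|B|^2,\qquad Z(a,B)=\tilde{\mathbb E}w^M.$$
Call $(a,B)$ *admissible* if $|a|\le3$, $\|B\|_{\rm op}\le1$ and $\delta|B|^2\le4$. In that case $60\le w\le120$ on the ball. In particular $W:=\tilde{\mathbb E}w^{M-2}>0$ and $Z\le120^2W$.

We start from $(0,0)$, where $Z\ge118^M$, and only increase $Z$. An admissible pair with $Z\ge118^M$ must have $w\ge118$ somewhere on the ball. Since $2I-B\succeq I$, it satisfies the stronger bounds
$$|a|\le1+\sqrt2,\qquad\delta|B|^2\le2.\tag{5}$$

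**A pair of trial moves.** Suppose that two moves replace $w$ by $w-c\tau^2\pm\tau h$, where $c>0$ is a constant and $\deg h\le2$. Let $Z_\pm$ be the resulting values, and choose $c\tau^2=7.5/M$. Then $w-c\tau^2\ge(1-\frac1{8M})w$ on the ball. In $Z_++Z_-$ the odd binomial terms cancel and the even terms are squares. Keeping the first two even terms gives
$$\frac{Z_++Z_-}2\ge\frac78\Big(Z+\binom M2\tau^2W\,\bar{\mathbb E}h^2\Big)\ge\frac78Z\Big(1+\frac{M\,\bar{\mathbb E}h^2}{7680\,c}\Big).$$
Consequently,
$$\bar{\mathbb E}h^2\ge4000c/M\quad\Longrightarrow\quad\max(Z_+,Z_-)\ge1.3Z.\tag{6}$$

The algorithm repeats the first applicable step among the following three.

*Step 1.* Suppose that $\bar{\mathbb E}\langle e,u\rangle^2\ge1000/M$ for a unit vector $e$. Put $v=(2I-B)^{-1}e$ and try $a\pm\tau v$. Here $h=2\langle e,u\rangle$ and $c=\langle e,v\rangle\in[1/3,1]$, so (6) applies. Since $|\tau v|^2\le c\tau^2\le1/4$, the new pair is admissible by (5).

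*Step 2.* Suppose that $B$ has a unit eigenvector $v$ whose eigenvalue satisfies $|\lambda|>1/2$. Replace $B$ by $B-\lambda vv^\top$. This preserves admissibility and changes $w$ to $w'=w+\delta\lambda^2-\lambda\langle v,u\rangle^2$. The binary form $x^M-y^M-My^{M-1}(x-y)$ is nonnegative, hence a sum of squares. As Step 1 does not apply,
$$Z'\ge Z+M\tilde{\mathbb E}[w^{M-1}(w'-w)]\ge Z+MW\Big(\frac{60\,\delta}4-\frac{120\cdot1000}M\Big)=Z+30000\,W\ge3Z.$$

*Step 3.* Suppose that a symmetric $\Delta$ with $|\Delta|=1$ satisfies $\bar{\mathbb E}h^2\ge4000\delta/M$, where $h=u^\top\Delta u-2\delta\langle B,\Delta\rangle$. Try $B\pm\tau\Delta$. Here $c=\delta$, so (6) applies and $\tau^2=7.5\cdot10^{-4}$. The new pair is admissible by (5) and because $\|B\|_{\rm op}\le1/2$.

Each test is an eigenvalue computation. Since $118^M\le Z\le120^M$, the procedure stops after $O(M)$ steps. Failure of Step 1 then gives the first inequality in (3). Failure of Step 3 gives $\overline{\mathrm{Var}}(u^\top\Delta u)\le4000\delta/M\le\delta^2$ whenever $|\Delta|=1$. ∎

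### A.2 Proof of Proposition 3.1

**Lemma A.1.** *Let $r\ge3$. Let $\bar{\mathbb E}$ be a linear functional with $\bar{\mathbb E}1=1$ that is nonnegative on squares of polynomials of degree at most $r$. Assume (3), and assume $\bar{\mathbb E}|u|^{2i}\le16^i$ for $i\le r$. Then $|\bar{\mathbb E}u^{\otimes j}|\le4^j\delta$ for $3\le j\le r$.*

*Proof.* Put $S=\bar{\mathbb E}uu^\top$. For a polynomial $h$ of degree at most $r$, Cauchy–Schwarz and (3) give
$$|\bar{\mathbb E}[uh]|^2\le\delta\,\bar{\mathbb E}h^2,\qquad|\bar{\mathbb E}[(uu^\top-S)h]|^2\le\delta^2\,\bar{\mathbb E}h^2.$$
Summing over the entries $h$ of a tensor power of $u$ yields
$$|\bar{\mathbb E}u^{\otimes(i+1)}|\le4^i\sqrt\delta,\qquad|\bar{\mathbb E}u^{\otimes j}-S\otimes\bar{\mathbb E}u^{\otimes(j-2)}|\le4^{j-2}\delta.$$
For $j\ge3$, the first bound gives $|S|\,|\bar{\mathbb E}u^{\otimes(j-2)}|\le4^{j-2}\delta$. The claim follows. ∎

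**Reducing dimension and degree.** Assume $\|f\|_F=1$. Write $f(y)=e^{-|y|^2/2}g(y)$, where
$$g(y)=\sum_{j\ge0}\langle G_j,y^{\otimes j}\rangle,\qquad G_j=\frac1{j!}\sum_ib_i'y_i^{\otimes j},\qquad b_i'=b_ie^{-|y_i|^2/2}.$$
Then $\sum_jj!\,|G_j|^2=1$. Define a matrix $A$ by $v^\top Av=\sum_{j\ge1}j!\,|G_j[v]|^2$, where $G_j[v]$ is contraction with $v$. It has trace at most one and the closed form
$$A=\sum_{i,i'}b_i'b_{i'}'\,\frac{e^{\langle y_i,y_{i'}\rangle}-1}{\langle y_i,y_{i'}\rangle}\,y_iy_{i'}^\top,$$
with the quotient equal to one at zero. Since $\sum_jj^2/j!=2e$, on the ball we have
$$|\partial_vg|\le\sum_jj\,|G_j[v]|\le\sqrt{2e\,v^\top Av}.$$

Let $D=\min(d,\lceil\varepsilon^{-2}\rceil)$. If $D<d$, the eigenvalues of $A$ from the $D$th largest onward are at most $\varepsilon^2$. Given $y\in\mathbb B^d$, keep its first $D-1$ coordinates in the eigenbasis and rotate the remainder onto the $D$th eigenvector. This preserves $|y|$ and changes $g$ by at most $5\varepsilon$. We may thus restrict $g$ to the top $D$ eigenvectors, which does not increase any $|G_j|$.

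Truncating at a degree $r=O(\log(1/\varepsilon))$, with $r\ge3$, costs another $\varepsilon$. From now on $g$ denotes the resulting polynomial on $\mathbb R^D$. It satisfies $|G_j|\le1/\sqrt{j!}$, so $g$ and its gradient are bounded on the ball by absolute constants.

**The relaxation.** Choose an even $M=O(1/\varepsilon)$ with $\delta=10^4/M\le\varepsilon$. For $s,\theta\in\varepsilon\mathbb Z\cap[-C,C]$, seek a functional on polynomials of degree at most $2M+3r$ such that $\tilde{\mathbb E}1=1$, $|\tilde{\mathbb E}z^\alpha|\le2$, and
$$\tilde{\mathbb E}[h\sigma]\ge0\quad\text{for all }\sigma\in\mathcal C_{2M+2r},\quad h\in\{1,\ g-\theta,\ |z|^2-s,\ s+3\varepsilon-|z|^2\}.$$
This is a semidefinite program of size $(1/\varepsilon)^{O(1/\varepsilon)}$.

Let $z_*$ maximize $e^{-|z|^2/2}g(z)$ on the ball. For some pair $(s,\theta)$, both $|z_*|^2-s$ and $g(z_*)-\theta$ lie in $[\varepsilon,2\varepsilon]$. All four polynomials $h$, and also $1-|z|^2$, then exceed $c\varepsilon$ on some ball of radius $c\varepsilon$. The uniform law on that ball is strictly feasible with margin $\varepsilon^{O(M)}$, so the ellipsoid method finds a feasible functional within the stated time. We try all pairs, round each solution found, and keep the best point. It suffices to analyze this pair.

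**Rounding.** Apply Lemma 3.3. Because $w^{M-2}$ is a square, we have $\bar{\mathbb E}g\ge\theta$ and $s\le\bar{\mathbb E}|z|^2\le\min(1,s+3\varepsilon)$. Lemma A.1 applies because $|u|\le4$ on the ball.

Let $\bar z$ and $\Sigma$ be the mean and covariance under $\bar{\mathbb E}$, and put $b=\bar z-a$. By (3), $0\preceq\Sigma\preceq\delta I$ and $|b|^2\le\delta$. Let $\Pi$ project onto $\bar z^\perp$, and write $\Sigma'=\Pi\Sigma\Pi=\sum_i\lambda_iv_iv_i^\top$ with orthonormal $v_i\perp\bar z$. For independent random signs $\xi_i$, set
$$z'=\bar z+\zeta,\qquad\zeta=\sum_i\xi_i\sqrt{\lambda_i}\,v_i.$$
For every choice of signs, $|z'|^2=|\bar z|^2+\operatorname{tr}\Sigma'$ lies between $\bar{\mathbb E}|z|^2-\delta$ and $\bar{\mathbb E}|z|^2$. Thus $z'$ lies in the ball and $|z'|^2=|z_*|^2+O(\varepsilon)$.

The vector $u'=z'-a=b+\zeta$ has the same mean as $u$. Their second moments differ by $|\Sigma-\Sigma'|\le2\delta$. Moreover, $\mathbb Eu'u'^\top\preceq2\delta I$ and
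$$\mathrm{Var}(u'^\top\Delta u')\le4b^\top\Delta\Sigma'\Delta b+2|\Sigma'^{1/2}\Delta\Sigma'^{1/2}|^2\le6\delta^2|\Delta|^2.$$
So Lemma A.1 applies to $u'$ with $3\delta$ in place of $\delta$.

Expand $g(a+u)=\sum_j\langle T_j,u^{\otimes j}\rangle$. Then $|T_j|\le\sum_{i\ge j}\binom ij3^{i-j}|G_i|$, and therefore
$$|\mathbb Eg(z')-\bar{\mathbb E}g|\le4\delta\sum_j4^j|T_j|\le4\delta\sum_i\frac{7^i}{\sqrt{i!}}=C\delta.$$
Fixing the signs one at a time by conditional expectations gives $g(z')\ge g(z_*)-C\varepsilon$. Together with the estimate for $|z'|^2$, this proves the proposition. ∎

### A.3 Proofs of Lemma 4.5 and Proposition 4.4

*Proof of Lemma 4.5.* Replace $Y$ by $(1-n^{-7})Y+n^{-7}V$, where $V$ is independent and uniform on $\mathbb B^d$. Its conditional law now has a density. By (1), $\psi(Y)$ changes by at most $2n^{-7}$, so (4) holds with $2n^{-6}$.

**A random learning problem.** Draw $N=n^3$ independent instances $\Theta_0,\dots,\Theta_{N-1}$. Write each index $j$ with $k=\lceil\log N/\log b\rceil$ digits in base $b=\lceil\log n\rceil$. Let $\tau_j\in\mathbb R^{k\times b}$ have entry $k^{-1/2}$ at the positions $(i,j_i)$, where $j_i$ is the $i$th digit, and zeros elsewhere. Identify $\pi(\Theta_j)$ with its coordinates in the basis $e_\alpha$, and put
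$$x_j=\big(\pi(\Theta_j)/2,\ \tau_j/2,\ s_j\big),$$
where $s_j\ge0$ makes $|x_j|=1$. The input dimension is at most $n^{\eta/2}+kb+1\le n^\eta$. Also $d\le\dim F_t\le n^\eta$. Let $P$ choose $j$ uniformly, set $X=x_j$, and draw $Y$ from its conditional law given $\Theta_j$.

**Regularity.** The embedding at $x_j$ is $\pi(\Theta_j)+r_j$, with $\mathbb E\|r_j\|_F\le2n^{-6}$. On the unit sphere, each multilinear monomial agrees with an element of $H$ of norm $\sqrt e$. Hence $x_j\mapsto\pi(\Theta_j)$ is represented by an operator of Hilbert–Schmidt norm $2\sqrt{e\dim F_t}$.

On the support of $X$, the indicator of $x_j$ equals $(2\sqrt k)^k\prod_ix_{(i,j_i)}$. The corresponding element of $H$ has norm $\sqrt e\,(4k)^{k/2}=n^{3/2+o(1)}\le n^2$. So Assumption 1 holds with
$$\|U\|_{\rm HS}\le2\sqrt e\,n^{\eta/4}+n^2\sum_j\|r_j\|_F.$$
By Markov's inequality, the last term exceeds one with probability at most $2/n$. Outside this event, $P\in\mathcal P_n(\eta)$.

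**Simulation.** Run the sampler on data and a test input from $P$. The MMD is at most two, so its expectation, including the randomness of $P$, is at most $\mathcal R_{n,\eta}(\widehat Q)+4/n$. The $n+1$ sampled indices are distinct with probability at least $1-1/n$. Conditioning on this event adds at most $2/n$ to the expectation.

Under this conditioning, the training pairs $(\Theta_j,Y)$ are independent copies of $(\Theta,Y)$. They are independent of the indices and of the test instance. We can therefore simulate the experiment by drawing distinct indices and $n$ such copies, and using the given $\Theta$ as the test instance. The reproducing property, with the initial error $2n^{-7}$, gives the claim. ∎

*Proof of Proposition 4.4.* Let $\Theta=Y$ be uniform on the unit sphere in dimension $d=\lceil8(K+1)\log n\rceil$. Take the least $t$ with $t!\ge n^{14}$, so that
$$t=(14+o(1))\frac{\log n}{\log\log n}.\tag{7}$$
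Then $\dim F_t\le(e(d+t)/t)^t=n^{o(1)}$, and $\pi=\psi_t$ satisfies (4) by (1).

Use the test function $f_\Theta=\psi(\Theta)$. It has norm one and $f_\Theta(Y)=1$. Also $f_\Theta(y)\le e^{-3/8}$ unless $\langle\Theta,y\rangle>|y|/2$. For fixed $y$, the latter event has probability at most $e^{-d/8}\le n^{-K-1}$.

The mixture components are independent of $\Theta$. The expected sum of the masses that they give to this exceptional set is therefore at most $1/n$. Thus $\mathbb Ef_\Theta(\widehat Y)\le e^{-3/8}+1/n$. Since $1-e^{-3/8}>1/4$, Lemma 4.5 completes the proof. ∎

### A.4 Proof of Theorem 4.2(a)

The classes increase with $\eta$. After decreasing $\eta$ if necessary, it suffices to exclude $\mathcal R_{n,\eta}(\widehat Q)\le n^{-\eta}$ for infinitely many $n$. Put $\rho=n^{-\eta/8}$ and $t=\lceil56/\eta\rceil$.

**Encoding.** Take a NAND circuit for the one-way function on $\lambda$ bits. Let $\theta$ be its output on a uniform input. The wire values solve a system of quadratic equations over $\mathbb F_2$, one for each gate and one for each output bit. Only the constant terms depend on $\theta$.

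Split each wire value independently into $2t+1$ random shares whose sum is that value. Each equation becomes $o_1+\dots+o_L=\text{const}$, where $2t+1\le L=O(t^2)$ and each $o_i$ is a product of at most two shares. For each equation, draw independently a uniform $L\times(t+1)$ binary array with row sums $o_i$.

Let $z\in\mathbb F_2^m$ list all shares and, for each array:

- its entries;
- the prefix sums of each row and of each column;
- the prefix sums of its column totals.

The prefix recursions, the row sums and the grand totals give $O(m)$ constraints on at most three bits each. Any $z$ that satisfies them yields a preimage of $\theta$ by adding the shares. Since $m=\lambda^{O(1)}$, we can take $\lambda$ to be a small fixed power of $n$ with $m+1\le n^{\eta/(20t)}$.

**Any $t$ bits can be simulated from $\theta$.** Fix at most $t$ coordinates of $z$. In a given array, they are functions of a set $I$ of at most $t$ rows, a set $J$ of at most $t$ columns, and the column totals.

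Suppose that two vectors $o,o'$ of row sums agree on $I$ and have the same total. Adding $o+o'$ to a column outside $J$ is a bijection between the corresponding sets of arrays. It preserves the rows in $I$, the columns in $J$, and every column total.

Given the shares, the law of the chosen coordinates therefore depends only on $\theta$ and on at most $2t$ shares. These shares are independent and uniform, whatever the wire values are. To simulate the coordinates, draw all shares uniformly, correct the total of each equation in one row outside $I$, and draw the arrays.

**Prediction.** Let $Y=\rho\,m^{-1/2}\big((-1)^{z_i}\big)_{i\le m}$. Then $|Y|=\rho$ and $\dim F_t\le(m+1)^t\le n^{\eta/2}$. By (1), $\|\psi(Y)-\psi_t(Y)\|_F\le n^{-7}$.

Each coordinate of $\psi_t(Y)$ depends on at most $t$ bits. Estimate its conditional mean from $n^{16}$ simulations, and project the resulting vector onto the unit ball. Let $\Theta$ consist of $\theta$ and the independent random bits used here. This polynomial-time predictor satisfies (4).

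**The test.** Define
$$V_\theta(v)=\sum\prod_i(1+\sigma_iv_i)^2.$$
The sum is over the constraints and their forbidden sign patterns $\sigma$, and the product is over the variables of the constraint. The polynomial $V_\theta$ is nonnegative and vanishes on satisfying sign vectors. It is at least one if the signs of $v$ violate a constraint. Put
$$f_\Theta(y)=e^{-|y|^2/2}\big(1-V_\theta(\sqrt m\,y/\rho)\big).$$
Then $f_\Theta\le1$ and $f_\Theta(Y)\ge1/2$. If $f_\Theta(y)>0$, the signs of $y$ yield a preimage of $\theta$. Expanding in the basis $e_\alpha$ gives $\|f_\Theta\|_F\le Cm^4\rho^{-6}=o(n^\eta)$.

By Lemma 4.5, $\mathbb Ef_\Theta(\widehat Y)\ge1/2-o(1)$. For infinitely many $\lambda$, we have thus inverted the function with probability $1/2-o(1)$ by circuits of size $n^{O(1)}=\lambda^{O(1)}$. This contradicts Assumption 2. ∎

### A.5 Proof of Theorem 4.2(b)

Fix $\beta\in(\beta_0,E_0)$. Constants in this section may depend on $\beta$ and $\beta_0$. We write $\mathbb E_0$ for expectation when $G$ is standard Gaussian.

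#### A.5.1 Planting a near-critical point

For a unit vector $y\in\mathbb R^m$, define a linear isometry $V_y:\mathbb R^m\to(\mathbb R^m)^{\otimes3}$ by $V_yy=y^{\otimes3}$ and
$$V_yv=(v\otimes y\otimes y+y\otimes v\otimes y+y\otimes y\otimes v)/\sqrt3\qquad(v\perp y).$$
Let $a\in(0,1)$. In the *planted law*, $Y$ is uniform on the sphere and
$$G\mid Y=y\ \sim\ \mathcal N\big(\beta\sqrt m\,y^{\otimes3},\ I-aV_yV_y^\top\big).$$
This raises the value of the cubic form at $y$ and shrinks its tangential gradient there.

The conditional likelihood ratio $L_y(G)$ is the density ratio of $\mathcal N(\beta\sqrt m\,y,(1-a)I)$ to $\mathcal N(0,I)$, evaluated at $V_y^\top G$. Let $L_{y,j}$ be its Hermite component of degree $j$. The series $\sum_j\rho^jL_{y,j}$ is the same ratio with $(\beta,a)$ replaced by $(\rho\beta,\rho^2a)$. Hence $L_{y,j}(G)$ can be computed in time polynomial in $m$ and $j$.

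Let $q=\langle y,y'\rangle$. Take orthonormal bases that begin with $y$ and $y'$ respectively, continue with the unit tangent toward the other point, and share the remaining vectors. Direct calculation gives $V_y^\top V_{y'}=K\oplus q^2I_{m-2}$ in these bases, where
$$K=\begin{pmatrix}q^3&q^2\sqrt{3(1-q^2)}\\ q^2\sqrt{3(1-q^2)}&2q-3q^3\end{pmatrix},\qquad\operatorname{tr}K=2q(1-q^2),\quad\det K=-q^4.$$

Let $l$ be the density ratio of $\mathcal N(\nu,1-a)$ to $\mathcal N(0,1)$. For standard Gaussians $g,g'$ with correlation $r$, Mehler's formula gives
$$\mathbb E\,l(g)l(g')=(1-a^2r^2)^{-1/2}\exp\big(\nu^2r/(1+ar)\big).$$
Put $\Gamma_j(q)=\mathbb E_0L_{y,j}L_{y',j}$. Diagonalizing $K$ and applying this formula in each coordinate yields
$$\Gamma(\rho,q):=\sum_j\rho^j\Gamma_j(q)=\frac{\exp\big(m\beta^2J(\rho,q)\big)}{(1-a^2\rho^2q^4)^{(m-2)/2}\det(I-a^2\rho^2K^2)^{1/2}},\tag{8}$$
where
$$J(\rho,q)=\big[\rho K(I+a\rho K)^{-1}\big]_{11}=\frac{\rho q^3-a\rho^2q^4}{1+2a\rho q(1-q^2)-a^2\rho^2q^4}.$$

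**Lemma A.2.** *There are $a\in(0,1)$ and $c>0$ such that, for all $|q|<1$,*
$$\Psi_a(q):=\frac12\log\frac{1-q^2}{1-a^2q^4}+\beta^2J(1,q)\le-cq^2.$$

*Proof.* We treat three ranges of $q$.

*Negative overlaps.* The denominator of $J(1,q)$ is $\det(I+aK)$, which is positive because $\|K\|_{\rm op}\le1$. For $q\le0$ we therefore have $J(1,q)\le0$ and $\Psi_a(q)\le-\frac12\log(1+q^2)\le-q^2/4$.

*Overlaps near one.* Put $x=(1-q)/\big((1-a)+2(1-q)\big)\in(0,1/2)$. As $(a,q)\to(1,1)$, uniformly in $x$,
$$\frac{1-q^2}{1-a^2q^4}=x(1+o(1)),\qquad J(1,q)=\frac{1-x}{2(1+2x)}+o(1).$$
Substitute $x=(1-s)/(2(1+s))$ with $s\in(0,1)$. By (2),
$$\Psi_a(q)=-\frac12\log\frac{2(1+s)}{1-s}+\frac{\beta^2(1+3s)}8+o(1)\le-\frac{E_0^2-\beta^2}8+o(1).$$
So there is $q_0<1$ such that $\Psi_a(q)\le-c$ whenever $a,q\in(q_0,1)$.

*The remaining overlaps.* The function $\Psi_a(q)/q^2$ extends continuously to $(a,q)\in[0,1]\times[0,q_0]$, with value $-1/2$ at $q=0$. At $a=1$,
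$$\Psi_1(q)=-\tfrac12\log(1+q^2)+\beta^2q^3/(1+q)^3.$$
The derivative of this function has the sign of $3\beta^2-(1+q)^4/(q+q^3)$, which increases on $(0,1]$. Thus $\Psi_1$ first decreases from $\Psi_1(0)=0$ and turns at most once. Taking $s=0$ in (2) shows that $\Psi_1(1)=\beta^2/8-\frac12\log2<0$. Hence $\Psi_1<0$ on $(0,1]$. By compactness, the claim holds on $[0,q_0]$ for $a$ close enough to one. ∎

Fix this value of $a$.

**Lemma A.3.** *Let $q$ be the inner product of two independent uniform unit vectors. For all large $m$ and all $D\ge1$,*
$$\mathbb E\,\Gamma(1,q)\le C,\qquad\mathbb E\Big|\sum_{j>D}\Gamma_j(q)\Big|\le C2^{-D}+C^De^{-cm}.$$

*Proof.* The density of $q$ is at most $\sqrt m\,(1-q^2)^{(m-3)/2}\le C\sqrt m\,e^{-mq^2/2}$. By (8) and Lemma A.2,
$$(1-q^2)^{(m-3)/2}\,\Gamma(1,q)\le Ce^{(m-3)\Psi_a(q)}\le Ce^{-cmq^2}.\tag{9}$$
This proves the first bound.

There is a small constant $r_0>0$ such that (8) is analytic in complex $\rho$ for $|\rho q|\le r_0$, with $|\Gamma(\rho,q)|\le2e^{mq^2/8}$ there. Indeed, in that region $|\rho K|=O(r_0)$, while both $J(\rho,q)$ and $\rho^2q^4$ are $O(r_0q^2)$.

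For $|q|\le r_0/2$, Cauchy's estimate on $|\rho|=2$ gives $|\Gamma_j(q)|\le2^{1-j}e^{mq^2/8}$. This range contributes at most $C2^{-D}$.

For $|q|>r_0/2$, bound the tail by $\Gamma(1,q)+\sum_{j\le D}|\Gamma_j(q)|$. Use (9) for the first term, and Cauchy's estimate on $|\rho|=r_0$ for the others. This range contributes at most $C^De^{-cm}$. ∎

The marginal likelihood ratio of $G$ is $Z=\mathbb E_yL_y$, and $\mathbb E_0Z^2=\mathbb E\,\Gamma(1,q)\le C$. For any event $\mathcal E$ determined by $G$ and independent randomness, Cauchy–Schwarz gives
$$\mathbb P_{\rm planted}(\mathcal E)\le C\sqrt{\mathbb P_0(\mathcal E)}.\tag{10}$$

#### A.5.2 Predicting the posterior embedding

Suppose that $\mathcal R_{n,\eta}(\widehat Q)\le(\log n)^{-\kappa}$ for infinitely many $n$. Choose $1<\kappa'<\min(\kappa,1+\eta/28)$, and set
$$m=\lfloor(\log n)^{\kappa'}\rfloor,\qquad D=\lceil20\log_2n\rceil.$$
Take $d=m$ and $t$ as in (7). Then $\dim F_t\le n^{14(\kappa'-1)+o(1)}\le n^{\eta/2}$.

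Let $Z_\psi=\mathbb E_y[\psi_t(y)L_y]$. Under the planted law, $v:=\mathbb E[\psi_t(Y)\mid G]=Z_\psi/Z$. The part of $Z_\psi$ of Hermite degree above $D$ has squared $L^2$ norm
$$\mathbb E_{y,y'}\Big[\langle\psi_t(y),\psi_t(y')\rangle\sum_{j>D}\Gamma_j(q)\Big]\le Cn^{-20},$$
by Lemma A.3 and $D=o(m)$. The same bound holds for $Z$.

We estimate the remaining parts by Monte Carlo integration over $y$. The second moment of one term is at most
$$\sum_{j\le D}\Gamma_j(1)\le m^D\,\Gamma(1/m,1)\le Cm^D.$$
Using $n^{20}m^D$ draws therefore gives estimates with
$$\mathbb E_0\|\widehat Z_\psi-Z_\psi\|_F+\mathbb E_0|\widehat Z-Z|\le Cn^{-10}.$$

Let $\Theta$ consist of $G$ and these draws. Define $\pi(\Theta)$ as the projection of $\widehat Z_\psi/\widehat Z$ onto the unit ball if $\widehat Z>0$, and as zero otherwise. We claim that
$$Z\|\pi-v\|_F\le\|\widehat Z_\psi-Z_\psi\|_F+3|\widehat Z-Z|.$$
If $\widehat Z\le0$, this follows from $Z\le|\widehat Z-Z|$. Otherwise it follows from $\widehat Z\|\pi-v\|_F\le\|\widehat Z_\psi-\widehat Zv\|_F$, together with $\|v\|_F\le1$ and $\|\pi-v\|_F\le2$.

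Taking $\mathbb E_0$ shows that $\|\pi-v\|_F$ has planted expectation at most $Cn^{-10}$. With (1) and $t!\ge n^{14}$, this proves (4). One evaluation of $\pi$ takes time
$$n^{O(1)}m^D=\exp\big(O(m^{1/\kappa'}\log m)\big).\tag{11}$$

#### A.5.3 Extracting a point of high energy

Let $\Omega$ be the event that $|G|\le2m^{3/2}$ and $\max_{|y|=1}|\langle G,y^{\otimes3}\rangle|\le2\sqrt m$. It has probability $1-o(1)$ under the standard Gaussian law, and hence under the planted law by (10). Define
$$f_\Theta(y)=\mathbf 1_\Omega\;e^{-|y|^2/2}\Big(\frac{\langle G,y^{\otimes3}\rangle}{\sqrt m}-\beta_0\,\frac{|y|^2+|y|^4}2\Big).$$

This function has the following properties.

1. *Its RKHS norm is at most $Cm$.* The cubic term has norm at most $\sqrt6\,|G|/\sqrt m$. The functions $e^{-|y|^2/2}|y|^2$ and $e^{-|y|^2/2}|y|^4$ have squared norms $2m$ and $8m(m+2)$.
2. *It is bounded by a constant on $\mathbb R^m$.* This follows from the definition of $\Omega$.
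3. *If $f_\Theta(y)>0$, then $\langle G,(y/|y|)^{\otimes3}\rangle>\beta_0\sqrt m$.* This follows from $(|y|^2+|y|^4)/2\ge|y|^3$.
4. *Under the planted law, $\mathbb Ef_\Theta(Y)\to e^{-1/2}(\beta-\beta_0)>0$.* Indeed, $\langle G,Y^{\otimes3}\rangle\sim\mathcal N(\beta\sqrt m,1-a)$.

Since $m\big((\log n)^{-\kappa}+7/n\big)\to0$, Lemma 4.5 with properties 1 and 4 gives $\mathbb Ef_\Theta(\widehat Y)\ge c$. By properties 2 and 3, the direction of $\widehat Y$ has value above $\beta_0\sqrt m$ with planted probability bounded away from zero. By (10), the same procedure succeeds with probability bounded away from zero when its input $G$ is standard Gaussian.

Planted pairs can be drawn in polynomial time, so (11) also bounds the total running time. This is below $2^{m^\gamma}$ for any fixed $\gamma\in(1/\kappa',1)$ and all large $m$. The procedure succeeds for infinitely many $m$, which contradicts Assumption 3. ∎
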